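# Separating Jensen–Shannon and Shannon InfoMax: A Reverse Bound for Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many representation learning methods aim to maximize Mutual Information (MI) but optimize the Jensen–Shannon divergence (JSD) instead. Dorent, Golland and Wells proved that this raises a lower bound on MI. We show that it does not maximize MI, and that beyond a certain point it forces MI down.

Our setting is an unrestricted encoder followed by noise. In high dimension, every local maximizer of the JSD misses a fixed fraction of the capacity. This holds for every nontrivial discrete memoryless channel with positive transition probabilities, and for Gaussian noise at every signal-to-noise ratio. For Gaussian noise we also prove a dimension-free *upper* bound on MI that decreases with the JSD. At low signal-to-noise ratio, it implies that all near-maximizers of the JSD retain between 34% and 63% of the available information. Over a nearly orthogonal dictionary, the retained fraction tends to exactly $6-4\sqrt2$. In contrast, on symmetric channels every local maximizer of InfoNCE attains capacity, even with one negative sample.

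## 1 Introduction

The InfoMax principle [2] asks for a representation $Y$ of data $U$ that maximizes the MI, defined through the Kullback–Leibler divergence as

$$\mathrm I[U;Y]\doteq \mathrm D_{\rm KL}[p_{UY}\,\|\,p_U\otimes p_Y].$$

Deep InfoMax [3] and related methods replace this objective by

$$\mathrm I_{\rm JS}[U;Y]\doteq \mathrm D_{\rm JS}[p_{UY}\,\|\,p_U\otimes p_Y],$$

which can be optimized by training a classifier to tell matched pairs from shuffled ones. Dorent, Golland and Wells [1] justified the substitution with the optimal inequality $\Xi(\mathrm I_{\rm JS})\le \mathrm I$, where $\Xi$ is an explicit increasing function.

Raising a lower bound need not raise the quantity it bounds. The question behind [1] therefore remains: does the representation that maximizes $\mathrm I_{\rm JS}$ come close to maximizing $\mathrm I$?

We answer it negatively in the classical InfoMax model, where an arbitrary encoder is followed by noise. Our first main result concerns $n$ coordinates, each of capacity $c>0$. For every discrete channel with positive transition probabilities, and for every Gaussian channel, there is a $\delta>0$ such that for large $n$,

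$$\mathrm I\le n(c-\delta)\qquad\text{at every local maximizer of }\mathrm I_{\rm JS}.$$

Giving more weight to the shuffled pairs does not repair this unless the weight is at least $e^{nc-o(n)}$.

Our second main result measures the conflict. Suppose the encoder output has squared norm at most $2C$ and standard Gaussian noise is added. Then, in any dimension,

$$\Xi(\mathrm I_{\rm JS})\;\le\;\mathrm I\;\le\;2C-4\,\Xi(\mathrm I_{\rm JS})+O(C^{3/4}).\tag{1}$$

The left inequality is from [1], and the right one is new. When the dimension is much larger than $C$, the largest MI is about $C$. By (1), a representation attaining it has $\Xi(\mathrm I_{\rm JS})$ at most about $C/4$. Yet $\Xi(\mathrm I_{\rm JS})$ can be raised to about $0.343\,C$, and every representation that does so loses more than 37% of the information.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the main results, Section 5 gives examples and a comparison with InfoNCE, and Section 6 concludes. Proofs are in the appendices.

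## 2 Related work

**Discriminative bounds on Mutual Information:** Hjelm et al. [3] supported the JSD objective by its empirical correlation with MI, and [1] found the best possible lower bound. Sigmoid losses [6] are weighted versions of the same objective, and their critics estimate pointwise MI [7]. InfoNCE [4] is a bound on a multi-way JSD [8]. McAllester and Stratos [9] showed that finite samples limit every lower bound on MI. The obstruction studied here is different, since it occurs with infinite data and an optimal discriminator.

**Maximizing a surrogate instead of Mutual Information:** Tschannen et al. [10] observed that MI bounds can improve while MI stays constant, and traced this to the architectures used. Different $f$-divergences can rank quantizers differently [11]. Letizia and Tonello [12] caution against using divergences other than Kullback–Leibler to train capacity-driven autoencoders. Tang and Han [13] compare the information bottleneck with a Chernoff objective for encoders that act on one observation at a time. Subadditivity of $f$-information is studied in [14]. To our knowledge, no earlier result bounds the MI of all JSD maximizers away from capacity, or bounds MI above by a decreasing function of the JSD.

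**Tools from coding theory and Gaussian analysis:** Our proofs borrow several ideas. Comparing Lipschitz statistics of a code's output with the capacity-achieving output is due to Polyanskiy and Verdú [15]. The estimate in Lemma B.1(iii) is a case of Forney's bound for threshold decoding [16], and its converse uses the second-moment method for the random energy model [17]. Applying Ehrhard's inequality [18] to sublevel sets of a convex function follows Paouris and Valettas [19]. Lemma A.5 is in the spirit of Eldan's low-entropy decompositions [20].

## 3 InfoMax through a noisy channel

We use the model of Linsker [2] and of noise-injected Deep InfoMax [5]. An encoder maps the data to a code $X=f(U)$ in a set $\mathcal X$, which is finite or a compact subset of $\mathbb R^n$. The representation $Y$ is drawn from a strictly positive density $W_x(y)$, given $X=x$. Logarithms are natural.

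Let $\mu$ be the law of $X$, and write

$$P(y)\doteq\int W_x(y)\,\mu(dx),\qquad r(x,y)\doteq \frac{W_x(y)}{P(y)}.$$

Both informations between $U$ and $Y$ depend only on $\mu$, so we denote them by $\mathrm I(\mu)$ and $\mathrm I_{\rm JS}(\mu)$. If the law of $U$ has no atoms, every $\mu$ arises from some encoder. We therefore optimize over $\mu$. Local optima are taken in total variation, so they include all local optima in the weak topology and all global optima.

We assume $\mathbb E[r(X,Y)]<\infty$. This is automatic for finite alphabets. For standard Gaussian noise, convexity of $t\mapsto 1/t$ gives $\mathbb E[r(X,Y)]\le\sup_{x,x'}e^{|x-x'|^2}$.

If shuffled pairs have weight $K\ge1$, the cross-entropy of the best discriminator is

$$\mathcal L_K(\mu)\doteq\inf_q\Big\{\mathbb E_{p_{XY}}[-\log q]+K\,\mathbb E_{\mu\otimes P}[-\log(1-q)]\Big\}=\iint\phi(r,K)\,d\mu\,dP,$$

where $\phi(a,b)\doteq(a+b)\log(a+b)-a\log a-b\log b$. The infimum is attained at $q=r/(K+r)$. Since $\mathrm I_{\rm JS}=\log2-\frac12\mathcal L_1$, maximizing the JSD means minimizing $\mathcal L_1$.

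**Theorem 3.1 (Dorent–Golland–Wells [1, Theorem 4.1]).** *Let $\Xi$ be the increasing function with inverse $\Xi^{-1}(t)=\log2-\frac12\phi(1,e^{-t})$. Then*

$$\mathrm{LB}(\mu)\doteq\Xi(\mathrm I_{\rm JS}(\mu))\le \mathrm I(\mu).$$

It is often easier to work with the overlap between the joint law and the product of its marginals,

$$\omega(\mu)\doteq\iint\min\{W_x(y),P(y)\}\,dy\,\mu(dx).$$

**Lemma 3.2.** *We have $-\log\omega=\mathrm{LB}+O(\log(2+\mathrm{LB}))$, with an absolute implied constant.*

## 4 Minimizing discriminator cross-entropy forces a loss of Mutual Information

### 4.1 Mutual Information at a local optimum

The average score that the optimal discriminator gives to shuffled pairs containing $y$ is

$$\kappa(y)\doteq\int\frac{r(x,y)}{K+r(x,y)}\,\mu(dx).$$

**Theorem 4.1.** *For every channel as in Section 3 and every $K\ge1$, each local minimizer of $\mathcal L_K$ satisfies*

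$$\mathbb E\big[r(X,Y)\,\kappa(Y)\big]\le 2\,\mathrm I+2\log2.\tag{2}$$

*Consequently,*

$$\mathrm I\le\mathbb E[-\log\kappa(Y)]+\log(2\,\mathrm I+2\log2).\tag{3}$$

To interpret this, take $K=1$. Then $\omega/2\le\mathbb E[\kappa(Y)]\le\omega$, so $\mathrm{LB}$ equals $-\log\mathbb E[\kappa(Y)]$ up to logarithmic terms. Inequality (3) bounds MI from above by the same expression, with the logarithm and the expectation exchanged. A representation that violates (2) can always be improved by reweighting its code words.

### 4.2 A linear loss on memoryless channels

We consider two families of channels on $n$ coordinates.

- **Discrete:** $W_x(y)=\prod_{i=1}^n w_{x_i}(y_i)$, where $w$ is a channel between finite alphabets with positive entries and capacity $c>0$.
- **Gaussian:** $Y=X+Z$ with $Z\sim\mathcal N(0,I_n)$, and $\mathcal X$ is any compact subset of $\{|x|^2\le nv\}$. Here $v>0$ and $c=\frac12\log(1+v)$.

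The largest MI is $nc$ in the first case. In the second it is $nc-o(n)$ when $\mathcal X$ is the whole ball or its boundary sphere.

**Theorem 4.2.** *Fix one of these channels and $\tau\in[0,c)$. There are $\delta>0$ and $n_0$ such that, for all $n\ge n_0$ and $1\le K\le e^{n\tau}$, every local minimizer of $\mathcal L_K$ satisfies*

$$\mathrm I(\mu)\le n(c-\delta).$$

*In particular, this holds for every local maximizer of $\mathrm I_{\rm JS}$.*

### 4.3 Upper bound on Mutual Information by Jensen–Shannon divergence

Theorem 4.2 is general, but its constant is small and it concerns exact local optima. For Gaussian noise we prove a bound that holds for every representation.

**Theorem 4.3.** *There is an absolute constant $A$ with the following property. In any dimension, if $|X|^2\le2C$ almost surely and $Y=X+Z$ with $Z$ an independent standard Gaussian vector, then*

$$\mathrm I(\mu)+4\,\mathrm{LB}(\mu)\le 2C+A\,C^{3/4}.$$

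The population bound that [1] obtains from any particular discriminator is at most $\mathrm{LB}$. It can therefore be substituted for $\mathrm{LB}$ in this theorem.

Now let $C\to\infty$. We call $\mu$ a *near-maximizer* if $\mathrm{LB}(\mu)\ge\sup\mathrm{LB}-o(C)$. Equivalently, its cross-entropy is within a factor $e^{o(C)}$ of the optimum. Put

$$\alpha\doteq(2-\sqrt2)^2=6-4\sqrt2=0.3431\ldots$$

**Corollary 4.4.** *Let $\mathcal X=\{x\in\mathbb R^n:|x|^2\le2C\}$, with $C\to\infty$ and $n/C\to\infty$.*

1. *We have $\sup\mathrm I=(1-o(1))C$, and every law with $\mathrm I\ge(1-o(1))C$ has $\mathrm{LB}\le(\frac14+o(1))C$.*
2. *We have $(\alpha-o(1))C\le\sup\mathrm{LB}\le(\frac25+o(1))C$.*
3. *Every near-maximizer satisfies*

$$\alpha-o(1)\;\le\;\frac{\mathrm I(\mu)}{C}\;\le\;16\sqrt2-22+o(1)=0.6274\ldots+o(1).$$

The constant $\frac14$ is attained (Lemma B.1), so Theorem 4.3 is tight at full information.

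### 4.4 The exact loss over nearly orthogonal dictionaries

An *incoherent dictionary* is a finite set, depending on $C$, of at least $e^{2C}$ vectors with $|x|^2=2C$ and $\max_{x\ne x'}|\langle x,x'\rangle|=o(C)$. Scaled one-hot codes are an example. Such dictionaries exist whenever $n/C\to\infty$.

**Theorem 4.5.** *Let $\mathcal X$ be an incoherent dictionary, with standard Gaussian noise. Then $\sup\mathrm I=(1-o(1))C$ and $\sup\mathrm{LB}=(\alpha+o(1))C$. Every near-maximizer satisfies*

$$\mathrm I(\mu)=(6-4\sqrt2+o(1))\,C.$$

The bound of [1] thus becomes asymptotically tight at the optimum, mostly because MI falls to meet it. Going from the uniform law to an optimal one raises $\mathrm{LB}$ from $0.25\,C$ to $0.343\,C$, and lowers MI from $C$ to $0.343\,C$.

## 5 Examples and comparisons

### 5.1 Two small examples

**Three noisy bits.** Let $X$ be uniform on $\{\pm1\}^3$, and flip each bit independently with probability $(1-\rho)/2$. Bias the parity by replacing $\mu$ with $(1+\epsilon x_1x_2x_3)\mu$. This lowers MI, because the output is no longer uniform.

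The first derivative of $\mathcal L_1$ in $\epsilon$ vanishes by symmetry. In the notation of Lemma A.1, $\bar h=\rho^3y_1y_2y_3$ and $\kappa=\frac12+O(\rho)$. Also $\tilde h=O(\rho^4)$, since it is a third difference of $t\mapsto\log(1+e^t)$, whose third derivative vanishes at $0$. The second derivative of $\mathcal L_1$ is therefore $-\rho^6/2+O(\rho^7)$. For small $\rho>0$, the JSD already prefers redundant bits to independent ones.

**Erasures.** Positivity cannot simply be dropped from Theorem 4.2. If the channel reveals a random set $S$ of coordinates and erases the rest, then

$$\mathcal L_1=\mathbb E_S\sum_a g\big(\mu(X_S=a)\big),\qquad g(p)=p\,\phi(1,p).$$

Since $g''(p)=2\log(1+1/p)-1/(1+p)>0$, the uniform law maximizes both objectives.

### 5.2 Tightness of the lower bound near the optimum

**Proposition 5.1.** *For every channel and every $\mu$, there is a finitely supported $\hat\mu$ for which both $\mathrm{LB}(\hat\mu)$ and $\mathrm I(\hat\mu)$ equal $\mathrm{LB}(\mu)+O(\log(2+\mathrm{LB}(\mu)))$.*

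Near-maximization therefore guarantees essentially nothing beyond Theorem 3.1, on any channel. In Corollary 4.4, the worst near-maximizer asymptotically retains between 34.3% and 40% of the information.

### 5.3 Comparison with InfoNCE

With $b\ge2$ candidate inputs and an optimal critic, the InfoNCE objective is

$$J_b(\mu)\doteq\mathbb E\log\frac{W_{X_1}(Y)}{\frac1b\sum_{k=1}^bW_{X_k}(Y)},$$

where the $X_k$ are independent with law $\mu$ and $Y\sim W_{X_1}$. Call a channel *symmetric* if a compact group acts on inputs and outputs so that $W_{gx}(gy)=W_x(y)$. We require the action to be transitive on inputs and to preserve the reference measure on outputs. Binary symmetric noise is an example, as is Gaussian noise with inputs on a sphere.

**Proposition 5.2.** *On a symmetric channel, for every $b\ge2$, every local maximizer of $J_b$ maximizes MI.*

For these two examples, one negative sample suffices to make the local optima of InfoNCE attain capacity. By Theorem 4.2, the binary cross-entropy needs exponentially large weight on its negatives even to approach it.

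## 6 Conclusion

Maximizing the JSD raises a valid lower bound on MI, but in noisy InfoMax it leads away from the maximum of MI. The loss is linear in the dimension at every local optimum. For Gaussian noise at low signal-to-noise ratio, it exceeds a third of the information at every near-maximizer.

These results concern population objectives and unrestricted encoders. A restricted architecture or early stopping may prevent training from reaching the optima described here. We determined the exact retained fraction for incoherent dictionaries. For the full ball, its value within the interval of Corollary 4.4 remains open.

## A Appendix: Proofs of the general bounds

We abbreviate $\mathrm D_{\rm KL}$ to $\mathrm D$. We repeatedly use the Donsker–Varadhan inequality

$$\mathbb E_Q[g]\le \mathrm D[Q\|R]+\log\mathbb E_R[e^g].\tag{4}$$

### A.1 Proof of Lemma 3.2

Put $E=-\log\omega$. The function $\phi$ is homogeneous of degree one and increasing in each argument, so $\phi(a,b)\ge2\log2\cdot\min(a,b)$. Hence $\mathcal L_1\ge\omega$.

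In the balanced classification problem, $\mathcal L_1/2$ is the conditional entropy of the label and $\omega/2$ is the Bayes error. Fano's inequality gives $\mathcal L_1\le\omega\log(2e/\omega)$. Thus

$$e^{-E}\le\mathcal L_1\le(2+E)e^{-E}.$$

By the definition of $\Xi$, we also have $\mathcal L_1=\phi(1,e^{-\mathrm{LB}})$, so

$$e^{-\mathrm{LB}}\le\mathcal L_1\le(2+\mathrm{LB})e^{-\mathrm{LB}}.$$

It follows that $\mathrm{LB}-E\le\log(2+\mathrm{LB})$ and $E-\mathrm{LB}\le\log(2+E)$. The second inequality implies $E\le2\,\mathrm{LB}+O(1)$, which completes the proof. ∎

### A.2 Proof of Theorem 4.1

Let $\langle\cdot,\cdot\rangle_\mu$ be the inner product of $L^2(\mu)$. For a bounded function $h$ on $\mathcal X$, put

$$\bar h(y)=\langle h,r(\cdot,y)\rangle_\mu=\mathbb E[h(X)\mid Y=y],\qquad \tilde h(y)=\big\langle h,\log(1+r(\cdot,y)/K)\big\rangle_\mu .$$

**Lemma A.1.** *If $h$ is bounded and $\int h\,d\mu=0$, then*

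$$\frac{d^2}{d\epsilon^2}\mathcal L_K\big((1+\epsilon h)\mu\big)\Big|_{\epsilon=0}=K\,\mathbb E_P\big[2\bar h\tilde h-\kappa\bar h^2\big].$$

*Proof.* The perturbed output density is $(1+\epsilon\bar h)P$. By homogeneity of $\phi$,

$$\mathcal L_K\big((1+\epsilon h)\mu\big)=\iint(1+\epsilon h)\,\phi\big(r,K(1+\epsilon\bar h)\big)\,d\mu\,dP.$$

We have $\partial_b\phi=\log(1+a/b)$ and $\partial_b^2\phi=-a/(b(a+b))$. For $|\epsilon|\|h\|_\infty\le\frac12$, the integrand and its first two derivatives are bounded by a constant times $1+r$, which is integrable. We may therefore differentiate under the integral. At $\epsilon=0$ the second derivative of the integrand is

$$2Kh\bar h\log(1+r/K)-K\bar h^2\,\frac r{K+r}.$$

Integrating over $x$ and then $y$ gives the claim. ∎

*Proof of Theorem 4.1.* The space $L^2(\mu)$ is separable and bounded functions are dense in it. Gram–Schmidt therefore gives a finite or countable orthonormal basis $h_0=1,h_1,h_2,\ldots$ of bounded functions. Local minimality and Lemma A.1 give

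$$\mathbb E_P[\kappa\bar h_k^2]\le2\,\mathbb E_P[\bar h_k\tilde h_k]\qquad(k\ge1).\tag{5}$$

The same inequality holds for $k=0$. Indeed $\bar h_0=1$, and $t/(1+t)\le\log(1+t)$ gives $\kappa\le\tilde h_0$.

We now sum (5) over all $k$. By Parseval's identity, for almost every $y$,

$$\sum_k\bar h_k(y)^2=\int r^2\,d\mu,\qquad\sum_k\bar h_k(y)\tilde h_k(y)=\int r\log(1+r/K)\,d\mu .$$

The first sum converges monotonically. By the Cauchy–Schwarz and Bessel inequalities, the partial sums of the second are bounded in absolute value by $\int r^2d\mu$. This bound has finite $P$-integral $\mathbb E[r(X,Y)]$. Hence

$$\mathbb E[r(X,Y)\kappa(Y)]\le2\,\mathbb E\log\big(1+r(X,Y)/K\big)\le2\,\mathrm I+2\,\mathbb E\log\big(1+1/r(X,Y)\big).$$

Since $\mathbb E[1/r(X,Y)]=1$, the last expectation is at most $\log2$. This proves (2). Jensen's inequality for the logarithm, applied to (2), gives (3). ∎

### A.3 Proof of Theorem 4.2

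Near capacity, adding noise to $Y$ lowers the MI by a linear amount while barely changing the law of $Y$. We show that this makes $\kappa$ too large for (3) to hold.

In the discrete case let $P^*=(p^*)^{\otimes n}$, where $p^*$ is the capacity-achieving output law of $w$. In the Gaussian case let $P^*=\mathcal N(0,(1+v)I_n)$. Write $\ell(x,y)=\log(W_x(y)/P^*(y))$.

**Lemma A.2.** *There are constants $\sigma,\beta>0$ such that, for every $\eta\in(0,1)$, there are $\zeta>0$ and a Markov kernel $Y\mapsto Y'$ preserving $P^*$ with the following properties.*

1. *$\mathrm D[W_x\|P^*]\le nc$ for all $x$.*
2. *$|\mathbb E_Q\log\kappa-\mathbb E_{P^*}\log\kappa|\le\sigma\sqrt{2n\,\mathrm D[Q\|P^*]}$ whenever the divergence is finite.*
3. *$\mathrm I[X;Y']\le n(c-\zeta)$.*
4. *Given $X=x$, the variable $\ell(x,Y')$ has mean at least $\mathrm D[W_x\|P^*]-\eta\beta n$ and variance $O(n)$.*

*None of the constants depends on $n$, $\mu$ or $K$.*

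*Proof.* If $\log r(x,\cdot)$ changes by at most $t$ for every $x$, then $\log\kappa$ also changes by at most $t$. By (4), property 2 follows once $\log\kappa$ is sub-Gaussian under $P^*$ with variance proxy $n\sigma^2$.

*Discrete case.* Property 1 is the Kuhn–Tucker condition for capacity [22, Theorem 4.5.1]. Changing one coordinate of $y$ changes $\log r(x,y)$ by at most

$$\lambda=\max_{a,a',b,b'}\log\frac{w_a(b)\,w_{a'}(b')}{w_a(b')\,w_{a'}(b)}.$$

A function of $n$ independent variables with differences bounded by $\lambda$ has variance proxy $n\lambda^2/4$ [21]. This gives property 2 with $\sigma=\lambda/2$.

To obtain $Y'$, independently replace each coordinate of $Y$, with probability $\eta$, by a fresh sample from $p^*$. Convexity gives $\mathrm D[(1-\eta)w_a+\eta p^*\|p^*]\le(1-\eta)c$, so property 3 holds with $\zeta=\eta c$.

Given $X=x$, the variable $\ell(x,Y')$ is a sum of $n$ independent bounded terms. Its mean is $(1-\eta)\mathrm D[W_x\|P^*]-\eta\,\mathrm D[P^*\|W_x]$. Property 4 follows with $\beta=c+\max_a\mathrm D[p^*\|w_a]$.

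*Gaussian case.* Property 1 follows from

$$\mathrm D[W_x\|P^*]=nc+\frac{|x|^2-nv}{2(1+v)}.$$

The gradient $\nabla_y\log r=x-\mathbb E[X\mid Y=y]$ has norm at most $2\sqrt{nv}$. An $L$-Lipschitz function of a standard Gaussian vector has variance proxy $L^2$ [21]. This gives property 2 with $\sigma^2=4v(1+v)$.

Put $\theta=1-\eta$ and $Y'=\theta Y+\sqrt{(1-\theta^2)(1+v)}\,Z'$, with $Z'$ a fresh standard Gaussian vector. Given $X=x$, the vector $Y'$ has law $\mathcal N(\theta x,(1+(1-\theta^2)v)I_n)$. The Gaussian capacity formula gives property 3 with $\zeta=\frac12\log(1+(1-\theta^2)v)$.

Finally, $\ell(x,y)=nc-\frac12|y-x|^2+\frac{|y|^2}{2(1+v)}$. Hence

$$\mathrm D[W_x\|P^*]-\mathbb E[\ell(x,Y')\mid X=x]=\frac{\eta^2|x|^2}2+\frac{(1-\theta^2)(|x|^2+nv^2)}{2(1+v)}\le\eta nv.$$

The conditional variance is $O(n+|x|^2)=O(n)$. Property 4 holds with $\beta=v$. ∎

*Proof of Theorem 4.2.* Choose $\eta\in(0,1)$ with $\eta\beta\le c-\tau$. Decompose the gap to capacity as

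$$\Delta\doteq nc-\mathrm I=\Delta_1+\Delta_2,\qquad\Delta_1=\int\big(nc-\mathrm D[W_x\|P^*]\big)\,d\mu,\qquad\Delta_2=\mathrm D[P\|P^*].$$

Both terms are nonnegative. By data processing, the law $P'$ of $Y'$ satisfies $\mathrm D[P'\|P^*]\le\Delta_2$.

Apply (4) with $R=\mu$, with $Q$ the law of $X$ given $Y'=y$, and with $g=\log\frac r{K+r}$. Averaging over $y$ gives

$$\mathbb E[-\log\kappa(Y')]\le\mathrm I[X;Y']+\mathbb E\log\Big(1+\frac K{r(X,Y')}\Big).\tag{6}$$

Since $1/r=e^{-\ell}P/P^*$,

$$\log(1+K/r)\le\log(1+P/P^*)+(\log K-\ell)^+.$$

By (4), the first term on the right has expectation at most $\Delta_2+\log2$. For the second, property 4 and $\log K\le nc-\eta\beta n$ give

$$\log K-\mathbb E[\ell(x,Y')\mid X=x]\le nc-\mathrm D[W_x\|P^*].$$

With the variance bound, this shows that the second term has expectation at most $\Delta_1+O(\sqrt n)$. Inserting these estimates and property 3 into (6),

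$$\mathbb E[-\log\kappa(Y')]\le n(c-\zeta)+\Delta+O(\sqrt n).$$

Applying property 2 to both $P$ and $P'$, we may replace $Y'$ by $Y$ at a cost of $2\sigma\sqrt{2n\Delta}$. At a local minimizer, (3) then gives

$$nc-\Delta\le n(c-\zeta)+\Delta+2\sigma\sqrt{2n\Delta}+O(\sqrt n),$$

that is,

$$\zeta\le2\Delta/n+2\sigma\sqrt{2\Delta/n}+O(n^{-1/2}).$$

Set $\delta=\min\{\zeta/8,\ \zeta^2/(32\sigma^2)\}$. If $\Delta<n\delta$, the right side is at most $3\zeta/4+O(n^{-1/2})$, which is impossible for large $n$. ∎

### A.4 Proof of Theorem 4.3

All implied constants in this subsection are absolute. Since $\mathrm{LB}\le\mathrm I\le C$, we may assume that $C$ is large, by increasing $A$.

Let $\gamma$ be the standard Gaussian measure and $\Phi$ the standard normal distribution function. For $t\ge0$,

$$e^{-(t+2)^2/2}\le1-\Phi(t)\le e^{-t^2/2}.\tag{7}$$

The lower bound follows by integrating the density over $[t,t+1]$. Ehrhard's inequality [18] states that, for convex sets $B_0,B_1$ with measures in $(0,1)$ and $\lambda\in[0,1]$,

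$$\Phi^{-1}\big(\gamma((1-\lambda)B_0+\lambda B_1)\big)\ge(1-\lambda)\Phi^{-1}(\gamma(B_0))+\lambda\Phi^{-1}(\gamma(B_1)).$$

**Lemma A.3.** *Let $F:\mathbb R^n\to\mathbb R$ be convex, with $\int e^Fd\gamma=1$ and $D\doteq\int Fe^Fd\gamma\le C$. Put $t_0=\log(4C+4)$. Then*

$$\gamma(F>-t_0)\ge\exp\big(-D/4-O(C^{3/4})\big).$$

*Proof.* Let $P=e^F\gamma$. Since $te^{-t}\le\frac12$, we have $\mathbb E_P[F^+]\le D+\frac12$. Markov's inequality gives $P(F<D+1)\ge1/(2C+2)$. Also $P(F\le-t_0)\le e^{-t_0}$, so

$$P(-t_0<F<D+1)\ge\frac1{4C+4}.$$

Cover this range by $O(C)$ intervals of length one. For one of them, with left endpoint $u\in[-t_0,D+1]$,

$$\gamma(F>u)\ge e^{-u-1}P(u<F\le u+1)\ge C^{-3}e^{-u}.\tag{8}$$

If $u\le C^{3/4}$, this proves the lemma. The lemma is also immediate if $\gamma(F>0)\ge\frac12$.

Otherwise, define $g(t)=\Phi^{-1}(\gamma(F\le t))$ for $t\ge0$. This function is positive. It is finite because $F$ is convex and nonconstant, hence unbounded above. Applying Ehrhard's inequality to the sublevel sets of $F$ shows that $g$ is concave.

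By (7), (8) and $u>C^{3/4}$,

$$g(u)\le\sqrt{2u+6\log C}\le\sqrt{2u}+1.$$

Markov's inequality gives $\gamma(F>t)\le e^{-t}$, so (7) gives $g(t)\ge\sqrt{2t}-2$ for $t\ge2$. Take $\epsilon=C^{-1/4}$. Concavity and $\sqrt{1+\epsilon}\ge1+\epsilon/2-\epsilon^2/8$ yield

$$\epsilon\,g(0)\le(1+\epsilon)g(u)-g((1+\epsilon)u)\le\sqrt{2u}\Big(\frac\epsilon2+\frac{\epsilon^2}8\Big)+4.$$

Thus $g(0)\le\sqrt{D/2}+O(C^{1/4})$. By (7), $\gamma(F>0)\ge\exp(-D/4-O(C^{3/4}))$. ∎

Write $s(\mu)$ for the trace of the covariance matrix of $\mu$. Then $2\,\mathrm I(\mu)\le s(\mu)\le2C$.

**Lemma A.4.** *If $\mu$ is supported in $\{|x|^2\le2C\}$ and its covariance satisfies $\Sigma\preceq36I_n$, then*

$$-4\log\omega(\mu)\le s(\mu)-\mathrm I(\mu)+O(C^{3/4}).$$

*Proof.* Translating $\mu$ changes none of these quantities. We may therefore assume $\mathbb E X=0$ and $|X|^2\le8C$. Write $s=s(\mu)$. The output law is $e^F\gamma$, where

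$$F(y)=\log\int e^{\langle x,y\rangle-|x|^2/2}\mu(dx).$$

This function is convex, and its gradient $\mathbb E[X\mid Y=y]$ has squared norm at most $8C$. Moreover $\mathrm D[P\|\gamma]=s/2-\mathrm I$. By Lemma A.3, the set $G=\{F>-t_0\}$ satisfies

$$-\log\gamma(G)\le s/8-\mathrm I/4+O(C^{3/4}).\tag{9}$$

Substituting $y=z+x/2$ in the definition of $\omega$ gives

$$\omega=\iint e^{-\langle x,z\rangle/2-|x|^2/8}\min\big\{e^{\langle x,z\rangle},e^{F(z+x/2)}\big\}\,\gamma(dz)\,\mu(dx).$$

Restrict to $z\in G$ and use $F(z+x/2)\ge F(z)+\frac12\langle x,\nabla F(z)\rangle$. If $\tilde Z$ has law $\gamma(\cdot\mid G)$ and is independent of $X$, we obtain

$$\omega\ge\gamma(G)\,e^{-t_0}\,\mathbb E\exp\Big(-\tfrac18|X|^2-\tfrac32|\langle X,\tilde Z\rangle|-\tfrac12|\langle X,\nabla F(\tilde Z)\rangle|\Big).\tag{10}$$

Both inner products have second moment $O(C)$. For the second one, this follows from $\Sigma\preceq36I_n$ and the gradient bound. For the first, apply (4) with $g(z)=z^\top\Sigma z/144$, and use $-\frac12\log(1-2t)\le2t$ for $0\le t\le\frac14$:

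$$\mathbb E\langle X,\tilde Z\rangle^2=\mathbb E[\tilde Z^\top\Sigma\tilde Z]\le-144\log\gamma(G)+2s=O(C).$$

Each inner product therefore exceeds $C^{3/4}$ in absolute value with probability $O(C^{-1/2})$. By Markov's inequality, $|X|^2\le s+C^{3/4}$ with probability at least $C^{-1/4}/3$. All three bounds thus hold together with probability at least $C^{-1/4}/4$.

The expectation in (10) is therefore at least $\exp(-s/8-O(C^{3/4}))$. Combining this with (9) proves the lemma. ∎

It remains to remove the covariance assumption. For a Borel set $B$ with $\mu(B)>0$, let $\mu_B$ be the conditional law, and put

$$\Theta(B)=s(\mu_B)-\mathrm I(\mu_B)-8\log\mu(B)\ge0.$$

**Lemma A.5.** *If $\Theta(B)\le\inf\Theta+1$, then the covariance of $\mu_B$ is at most $36I_n$.*

*Proof.* Let $X\sim\mu_B$, let $u$ be a unit vector, and let $\varsigma^2$ be the variance of $\langle u,X\rangle$. The variable $J=\lfloor\langle u,X\rangle\rfloor$ partitions $B$ into sets $B_j$ with conditional probabilities $p_j$.

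Conditioning on $J$ lowers the average trace of the covariance by at least $\varsigma^2-1$. It lowers the MI by at most $\mathrm H[J]$. Hence

$$\Theta(B)-1\le\sum_jp_j\Theta(B_j)\le\Theta(B)-(\varsigma^2-1)+9\,\mathrm H[J].$$

Add to $J$ an independent uniform variable on $[0,1)$. The sum has differential entropy $\mathrm H[J]$ and lies within $1$ of $\langle u,X\rangle$, so its standard deviation is at most $\varsigma+1$. The Gaussian maximum-entropy bound gives

$$\varsigma^2\le2+\tfrac92\log\big(2\pi e(\varsigma+1)^2\big).$$

This fails for every $\varsigma\ge6$. ∎

*Proof of Theorem 4.3.* Choose $B$ as in Lemma A.5. Since $\mu\ge\mu(B)\mu_B$, and the same inequality holds for the output laws, we have $\omega(\mu)\ge\mu(B)^2\omega(\mu_B)$. Lemma A.4 gives

$$-4\log\omega(\mu)\le\Theta(B)+O(C^{3/4})\le\Theta(\mathbb R^n)+O(C^{3/4})\le2C-\mathrm I(\mu)+O(C^{3/4}).$$

Lemma 3.2 completes the proof. ∎

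## B Appendix: Tightness analysis and comparisons

### B.1 Incoherent dictionaries and proof of Corollary 4.4

**Lemma B.1.**

*(i) Incoherent dictionaries exist whenever $C\to\infty$ and $n/C\to\infty$.*

*(ii) The uniform law on such a dictionary has $\mathrm I=(1-o(1))C$ and $\mathrm{LB}=(\frac14+o(1))C$.*

*(iii) The uniform law on any $M=\lceil e^{\alpha C}\rceil$ of its words has $\mathrm{LB}\ge(\alpha-o(1))C$.*

*Proof.* (i) Draw $\lceil e^{2C}\rceil$ vectors with independent uniform entries $\pm\sqrt{2C/n}$. By Hoeffding's inequality, a given pair has $|\langle x,x'\rangle|>2C\sqrt{10C/n}$ with probability at most $2e^{-5C}$. A union bound over the pairs proves the claim.

(ii) Put $L_x(y)=e^{\langle x,y\rangle-|x|^2/2}$ and $L=\int L_x\,d\mu$. Then $\int L_xL_{x'}d\gamma=e^{\langle x,x'\rangle}$. For independent uniform words $X,X'$,

$$C-\mathrm I=\mathrm D[P\|\gamma]\le\log\int L^2d\gamma=\log\mathbb E\,e^{\langle X,X'\rangle}\le\log(1+e^{o(C)})=o(C).$$

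Next, use $\min(a,b)\le\sqrt{ab}$, the identity $\sqrt{L_x}=e^{-C/4}L_{x/2}$, and the Cauchy–Schwarz inequality:

$$\omega\le e^{-C/4}\int\mathbb E[L_{X/2}]\sqrt L\,d\gamma\le e^{-C/4}\big(\mathbb E\,e^{\langle X,X'\rangle/4}\big)^{1/2}\le e^{-C/4+o(C)}.$$

Lemma 3.2 gives the lower bound on $\mathrm{LB}$, and Theorem 4.3 gives the upper bound.

(iii) Let $t=2-\sqrt2$. For distinct words,

$$\int W_x^{1-t}W_{x'}^t\,dy=e^{-t(1-t)|x-x'|^2/2}=e^{-2t(1-t)C+o(C)}.$$

In $\omega=\mathbb E\min\{1,P(Y)/W_X(Y)\}$, separate the contribution of the true word. Bound the rest using $\min(1,\sum_j a_j)\le\sum_j a_j^t$. This gives

$$\omega\le\frac1M+M^{1-t}e^{-2t(1-t)C+o(C)}.$$

Since $(1-t)(2t-\alpha)=2(\sqrt2-1)^2=\alpha$, both terms are at most $e^{-\alpha C+o(C)}$. Lemma 3.2 finishes the proof. ∎

*Proof of Corollary 4.4.* The ball contains an incoherent dictionary, so Lemma B.1 gives the lower bounds on $\sup\mathrm I$ and $\sup\mathrm{LB}$. All other claims follow from $\mathrm{LB}\le\mathrm I\le C$ and $\mathrm I+4\,\mathrm{LB}\le(2+o(1))C$, since $2-4\alpha=16\sqrt2-22$. ∎

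### B.2 Proof of Theorem 4.5

Lemma B.1 gives $\sup\mathrm I=(1-o(1))C$. It also shows that every near-maximizer $\mu$ has $\mathrm{LB}(\mu)\ge(\alpha-o(1))C$. Since $\mathrm{LB}\le\mathrm I$, it suffices to prove $\mathrm I(\mu)\le(\alpha+o(1))C$.

Fix $b\in(\sqrt\alpha,1)$ and $\epsilon>0$. Call a word *light* if $\mu(x)\le e^{-b^2C}$. We claim that the light words have total mass below $\epsilon$ for large $C$. Suppose that this fails along a subsequence. All $o(C)$ terms below are uniform over the words.

Condition on $X=x$ and write $Y=\xi x+Z_\perp$, where $Z_\perp$ is orthogonal to $x$. Then $\xi\sim\mathcal N(1,1/(2C))$ is independent of $Z_\perp$. With $a=b-b^2/2$,

$$\Pr(0\le\xi\le a)=e^{-(1-a)^2C+o(C)}.\tag{11}$$

For $x'\ne x$, the variables $G_{x'}=\langle x',Z_\perp\rangle$ are centered Gaussians with variances $2C-o(C)$ and covariances $o(C)$. Hence, for $x'\neq x''$,

$$\Pr(G_{x'}\ge2bC)=e^{-b^2C+o(C)},\qquad\Pr(G_{x'}+G_{x''}\ge4bC)\le e^{-2b^2C+o(C)}.$$

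Let $N$ be the $\mu$-mass of the light words $x'\ne x$ with $G_{x'}\ge2bC$. The light words other than $x$ have mass at least $\epsilon/2$, so $\mathbb EN\ge e^{-b^2C-o(C)}$. Also $\mathbb EN^2\le e^{-2b^2C+o(C)}$, where lightness controls the diagonal terms. The Paley–Zygmund inequality gives

$$\Pr(N\ge\tfrac12\mathbb EN)\ge e^{-o(C)}.\tag{12}$$

The events in (11) and (12) are independent. On their intersection, $\langle x,Y\rangle\le2aC$ and $\langle x',Y\rangle=G_{x'}+o(C)$. Therefore

$$\frac{P(Y)}{W_x(Y)}=\sum_{x'}\mu(x')e^{\langle x'-x,Y\rangle}\ge N\,e^{2(b-a)C-o(C)}\ge e^{-o(C)},$$

because $2(b-a)=b^2$. Averaging over $x$ gives $\omega\ge e^{-(1-a)^2C-o(C)}$.

The quantity $1-a=\frac12(1+(1-b)^2)$ decreases strictly in $b$ on $(0,1)$ and equals $\sqrt\alpha$ at $b=\sqrt\alpha$. Thus $(1-a)^2<\alpha$. By Lemma 3.2, this contradicts $\mathrm{LB}\ge(\alpha-o(1))C$, and the claim follows.

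At most $e^{b^2C}$ words are not light. Conditioning on whether $X$ is light gives

$$\mathrm I(\mu)\le\log2+b^2C+\epsilon C.$$

Let $C\to\infty$, and then $b\downarrow\sqrt\alpha$ and $\epsilon\downarrow0$. ∎

### B.3 Proof of Proposition 5.1

Let $M=\lceil1/\omega(\mu)\rceil$, and let $\hat\mu$ be the empirical law of $M$ independent samples $x_1,\ldots,x_M$ from $\mu$. Then

$$\omega(\hat\mu)\le\frac1M+\frac1M\sum_i\int\min\Big\{W_{x_i},\frac1M\sum_{j\ne i}W_{x_j}\Big\}\,dy.$$

By concavity of the minimum, the expectation of the right side is at most $1/M+\omega(\mu)\le2\omega(\mu)$. Fix a realization with $\omega(\hat\mu)\le2\omega(\mu)$. It also satisfies

$$\mathrm{LB}(\hat\mu)\le\mathrm I(\hat\mu)\le\log M\le\log\big(2/\omega(\mu)\big).$$

Applying Lemma 3.2 to $\mu$ and to $\hat\mu$ proves the claim. ∎

### B.4 Proof of Proposition 5.2

For $w\ge0$,

$$w\log w=\int_0^\infty\frac{e^{-tw}-1+w(1-e^{-t})}{t^2}\,dt,$$

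since both sides have second derivative $1/w$ and vanish at $w=0$ and $w=1$. Put $\bar W=\frac1b\sum_kW_{X_k}$. By exchangeability,

$$J_b(\mu)=\int\mathbb E\Big[\frac1b\sum_kW_{X_k}\log W_{X_k}-\bar W\log\bar W\Big]dy.$$

Define $M_\mu(y,t)=\int e^{-tW_x(y)}\mu(dx)$ and insert the integral identity. The linear terms cancel and the remaining integrand is nonnegative, so Tonelli's theorem gives

$$J_b(\mu)=\int\!\!\int_0^\infty\frac{M_\mu(y,t)-M_\mu(y,t/b)^b}{t^2}\,dt\,dy.\tag{13}$$

The integrand is concave in $\mu$. Let $\bar\mu$ be the average of $\mu$ over the group. Symmetry and Jensen's inequality give $J_b(\bar\mu)\ge J_b(\mu)$.

Suppose that $M_\mu$ and $M_{\bar\mu}$ differ on a set of positive measure. Strict convexity of $m\mapsto m^b$ in (13) then gives $J_b((1-\epsilon)\mu+\epsilon\bar\mu)>J_b(\mu)$ for every $\epsilon\in(0,1)$. At a local maximizer the two functions therefore agree almost everywhere. They are continuous in $t$, and differentiating at $t=0$ shows that $\mu$ and $\bar\mu$ have the same output law $\bar P$.

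By transitivity, $\mathrm D[W_x\|\bar P]$ equals a constant $c_0$. Every input law $\nu$, with output law $P_\nu$, satisfies $\mathrm I(\nu)=c_0-\mathrm D[P_\nu\|\bar P]$. Hence $\mathrm I(\mu)=c_0$ is the maximum. ∎
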